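# The capacity error function of compound asymmetric channels and finite-state channels with noiseless feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unidirectional channel consists of two asymmetric channels, one of which is secretly selected for a whole block. We consider arbitrary finite families of $q$-ary asymmetric channels used in this way, with noiseless feedback and at most $\tau n$ adversarial errors in $n$ symbols.

We give a recursive single-letter formula for the capacity error function. It holds for every such family when $\tau$ is sufficiently small, and for all $\tau$ under a separability condition. This condition is met by every unidirectional channel and by every family with positive zero-error capacity. For unidirectional channels the formula reduces to the minimum over the two components. In general it does not, in contrast to Wolfowitz's theorem for probabilistic channels: at $\tau=1/2$ there are pairs of channels over growing alphabets that each have capacity $3/4+o(1)$, while the pair has capacity $2/3+o(1)$.

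Finally, we allow the hidden channel state to change according to a finite automaton. Whenever the zero-error capacity is positive, the capacity error function exists as a limit and can be computed to any accuracy.

**Keywords:** error-correcting codes, feedback, unidirectional errors, compound channels, finite-state channels

## 1. Introduction

Suppose that a message is sent over an unknown member of a finite family of channels. For probabilistic memoryless channels, feedback removes the cost of this uncertainty. The sender learns the channel from a short training sequence, and the capacity is the smallest capacity of a member, as shown by Wolfowitz [19] (see also [17]). In this paper we study the combinatorial version of the problem. An adversary selects the channel and causes at most $t=\tau n$ errors in a block of length $n$, and decoding must always be correct. Training does not work here, because the adversary may use only those errors that several members have in common, for as long as this suits him.

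The optimal rate as a function of $\tau$ is called the capacity error function. It was found for the binary symmetric channel by Berlekamp [3] and Zigangirov [21]. The $q$-ary symmetric channel is treated in [2], channels with limited magnitude errors in [6], and the binary Z-channel in [8]. General error types with a bounded number of errors are treated in [9, 11], and zero-error compound channels without feedback in [13]. For channels with memory and no error budget, [20] treats states known at both ends and [15] treats additive noise.

Our starting point is the work of Deppe, Lebedev and Maringer [7]. They bounded the capacity error function of the unidirectional channel composed of the generalized Z-channel and its inverse. They also observed that their rubber strategy achieves the same rate on the composed channel as on its components. This raises the question of what it costs, in general, not to know which channel is active.

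Theorem 1 answers this question by a formula that involves the members of the family and all their intersections. It holds for all $\tau$ if the family is regular (Definition 3), and for small $\tau$ for every family of asymmetric channels. The cost is zero for every unidirectional channel (Corollary 1), but positive for some other pairs (Corollary 2). Theorem 4 shows that the function remains computable when the hidden state changes during the block, provided that the zero-error capacity is positive.

Several tools come from earlier work. The upper bound uses test functions as in the theory of viscosity solutions [5], and our formula resembles the solution of a nonconvex Riemann problem [14]. The lower bound combines a random rateless code, in the spirit of [12], with a regret-minimizing choice of a Lagrange multiplier [4, 22]. Its use of a missing edge is related to the weight algorithm of [8]. Section 6 uses list reduction [1, 16], doubling of variables [5] and the first-cycle games of [10]. Scaling limits of repeated games with vector payoffs were studied in [18].

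## 2. Compound channels with feedback

Let $\mathcal Q=\{0,\dots,q-1\}$ with $q\ge2$. Logarithms are to the base $q$ unless another base is shown. We put $d(x,y)=0$ if $x=y$ and $d(x,y)=1$ otherwise.

**Definition 1.** A *channel* is a bipartite graph $\Gamma\subseteq\mathcal Q\times\mathcal Q$ containing all edges $(x,x)$. The set of possible outputs for the input $x$ is denoted by $\Gamma(x)$. An output $y\ne x$ is an *error*. Following [7], a channel is *asymmetric* if it is not the complete graph.

**Definition 2.** A *compound channel* is a family $\mathbf\Gamma=(\Gamma_k)_{k\in\mathcal K}$ of $K<\infty$ asymmetric channels, called its *members*. It is *unidirectional* if it has two members, one permitting only $y\ge x$ and the other only $y\le x$.

An encoding algorithm chooses the $i$th input as a function $x_i=c_i(m,y^{i-1})$ of the message and the previous outputs. Let $\emptyset\neq B\subseteq\mathcal K$. A message $m$ is *consistent* with $y^n$ if $\sum_i d(x_i,y_i)\le t$ and there is one $k\in B$ with $y_i\in\Gamma_k(x_i)$ for all $i$. The algorithm is *successful* if no $y^n$ is consistent with two messages. The largest number of messages of a successful algorithm is $M_B(n,t)$. The *capacity error function* is
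$$C_q^f(\mathbf\Gamma,\tau)=\limsup_{n\to\infty}\frac1n\log M_{\mathcal K}(n,\lfloor\tau n\rfloor). \tag{1}$$
Its value at $\tau=1$ is the *zero-error capacity*.

A family containing the complete graph would simply be the symmetric channel, which we do not consider.

**Definition 3.** Two members $j,k$, possibly equal, are *separable* if $\Gamma_j(x)\cap\Gamma_k(x')=\emptyset$ for some inputs $x,x'$. A member is *weak* if it is not separable from itself, that is, if its own zero-error capacity is zero. Let $\mathcal W$ be the set of weak members, and let $\mathcal W^*\supseteq\mathcal W$ be the set of members that occur in some nonseparable pair. The family is *regular* if $\mathcal W^*=\mathcal W$.

**Property 1.** A compound channel is regular if it has positive zero-error capacity, if it is unidirectional, if all its members are weak, or if it has only one member.

**Proof:** If $j,k$ are not separable and $t=n$, then any two messages have a common output sequence, one under $\Gamma_j$ and the other under $\Gamma_k$. So positive zero-error capacity implies $\mathcal W^*=\emptyset$. The two members of a unidirectional channel are separable, since one never changes $q-1$ and the other never changes $0$. The other cases are immediate. ∎

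**Definition 4.** Let $\Gamma_B=\bigcap_{k\in B}\Gamma_k$. For $\lambda\ge0$ put $w_{B,\lambda}(x,y)=q^{-\lambda d(x,y)}$ if $y\in\Gamma_B(x)$, and $w_{B,\lambda}(x,y)=0$ otherwise. Define
$$F_B(\lambda)=-\log\ \min_P\ \max_y\ \sum_xP(x)\,w_{B,\lambda}(x,y), \tag{2}$$
where $P$ ranges over the input distributions. We fix a minimizer $P_{B,\lambda}$.

For $\lambda=0$ this is Shannon's linear program [16]. The function $F_B$ is continuous and nondecreasing, takes values in $[0,1]$, and tends to $1$ as $\lambda\to\infty$. Moreover, $F_{B'}\le F_B$ for $B'\subseteq B$. In subscripts we write $k$ for $\{k\}$.

**Definition 5.** A *tent* with apex $(\tau,R)$ is a function
$$T(\sigma)=R+\min_{\lambda_-\le\lambda\le\lambda_+}\lambda(\tau-\sigma),\qquad 0\le\lambda_-\le\lambda_+<\infty .$$
It is a line if $\lambda_-=\lambda_+$. It is *$B$-admissible* if
$$R+\lambda\tau\le F_B(\lambda)\qquad\text{for all }\lambda\in[\lambda_-,\lambda_+].$$
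We define functions $G_B$ and $\Phi_B$ on $[0,1]$ by induction on $|B|$. For one member let $G_k\equiv+\infty$, except that $G_k(1)=0$ if $k\in\mathcal W$. For $|B|\ge2$ let $G_B=\min_{\emptyset\ne B'\subsetneq B}\Phi_{B'}$. In both cases,
$$\Phi_B(\tau)=\sup\{R:\ \text{some $B$-admissible tent $T$ with apex }(\tau,R)\text{ satisfies }T\le G_B\text{ on }[0,1]\}. \tag{3}$$

Clearly $0\le\Phi_B\le\min\{1,G_B\}$. For one member we may replace a tent by the line with slope $-\lambda_+$ through its apex. Hence the recursion starts with
$$\Phi_k(\tau)=\sup_{\lambda\ge0}\,\bigl(H_k(\lambda)-\lambda\tau\bigr),\qquad 
H_k(\lambda)=\begin{cases}\min\{F_k(\lambda),\lambda\}&\text{if }k\in\mathcal W,\\ F_k(\lambda)&\text{otherwise.}\end{cases} \tag{4}$$

**Theorem 1.** Let $\mathbf\Gamma$ be a compound channel with asymmetric members. If $\mathbf\Gamma$ is regular, then
$$C_q^f(\mathbf\Gamma,\tau)=\Phi_{\mathcal K}(\tau)\qquad\text{for all }0\le\tau\le1 .$$
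Without regularity, the same equality holds on an interval $[0,\tau_0]$, where $\tau_0>0$ depends on $\mathbf\Gamma$. In both cases the upper limit in (1) is a limit.

The proof occupies the next two sections.

## 3. An upper bound on the capacity error function

For $\sigma\ge0$ write $C_B(\sigma)=\limsup_n\frac1n\log M_B(n,\lfloor\sigma n\rfloor)$. This function is nonincreasing, equals $1$ at $0$, and is constant on $[1,\infty)$.

**Lemma 1.** The function $C_B$ is continuous, and $\log M_B(n,t)\le nC_B(t/n)+o(n)$ uniformly in $t$.

**Proof:** At least a fraction $1/q$ of the messages share their first input. If it is received correctly, then no member is excluded and no error is spent. Thus $M_B(n,t)\le qM_B(n-1,t)$. For $0<\sigma<\sigma'$, shortening the block to length $\lfloor n\sigma/\sigma'\rfloor$ gives
$$0\le C_B(\sigma)-C_B(\sigma')\le1-\sigma/\sigma'.$$
Continuity at $0$ follows from the Gilbert–Varshamov bound, since a code of minimum distance $2t+1$ is successful for every family. For the last assertion, round $\min\{t/n,1\}$ down to a fine finite grid, and use monotonicity in $t$ and the uniform continuity of $C_B$. ∎

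The next lemma expresses what the adversary can achieve without excluding any member of $B$.

**Lemma 2.** Let $\varphi$ be continuously differentiable, and suppose that $C_B-\varphi$ has a local maximum at $\sigma>0$. Then $\lambda=-\varphi'(\sigma)$ satisfies
$$\lambda\ge0\qquad\text{and}\qquad C_B(\sigma)+\lambda\sigma\le F_B(\lambda).$$

**Proof:** For $\sigma'<\sigma$ close to $\sigma$ we have $0\le C_B(\sigma')-C_B(\sigma)\le\varphi(\sigma')-\varphi(\sigma)$. Hence $\lambda\ge0$.

Take a successful algorithm with $M$ messages and let $j\le\min\{n,t\}$. Give every message the initial weight $1$. When its input is $x$ and the output is $y$, multiply its weight by $w_{B,\lambda}(x,y)$. By (2), in each step some output retains at least a fraction $q^{-F_B(\lambda)}$ of the total weight. Choose $j$ outputs in this way.

Then, for some $e\le j$, at least $Mq^{-jF_B(\lambda)+\lambda e}/(j+1)$ messages have exactly $e$ errors and have used only edges of $\Gamma_B$. All members of $B$ are still possible for these messages, so their number is at most $M_B(n-j,t-e)$.

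Put $t=\lfloor\sigma n\rfloor$ and $j=\lfloor hn\rfloor$ with $0<h<\min\{\sigma,1\}$. Lemma 1 gives
$$C_B(\sigma)\le\max_{0\le c\le1}\Bigl[h\bigl(F_B(\lambda)-\lambda c\bigr)+(1-h)\,C_B\Bigl(\frac{\sigma-hc}{1-h}\Bigr)\Bigr].$$
Because of the local maximum, the second summand is at most $(1-h)C_B(\sigma)-\lambda h(\sigma-c)+o(h)$, uniformly in $c$. Therefore $hC_B(\sigma)\le h(F_B(\lambda)-\lambda\sigma)+o(h)$. Divide by $h$ and let $h\to0$. ∎

**Theorem 2.** For every compound channel and every nonempty $B\subseteq\mathcal K$, we have $C_B\le\Phi_B$ on $[0,1]$.

**Proof:** We use induction on $|B|$ and write $C=C_B$. First note that $C\le G_B$. For $|B|\ge2$ this follows from $C_B\le C_{B'}\le\Phi_{B'}$ for $B'\subsetneq B$. For one weak member it is the statement $C(1)=0$. So it suffices, given $R<C(\tau)$, to find a $B$-admissible tent below $C$ whose apex at $\tau$ has height at least $R$.

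For $\tau=0$ take the line $R-\lambda\sigma$ with $\lambda$ large. For $\tau=1$ take the constant $C(1)$, which is admissible by Lemma 2 with $\varphi=0$ and $\sigma=2$. For $0<\tau<1$ we distinguish two cases.

*Case 1: some line $\ell$ satisfies $\ell\le C$ on $[0,1]$ and $\ell(\tau)\ge R$.* These lines form a compact set. Choose one that maximizes $\ell(\tau)$ and, subject to this, has the largest derivative. Write $\ell(\sigma)=a-\lambda\sigma$. We show that it is admissible.

There is $\sigma_1\in[0,\tau]$ with $C(\sigma_1)=\ell(\sigma_1)$. Otherwise $C>\ell$ on some interval $[0,\tau+\eta]$, and adding a small positive multiple of $\tau+\eta-\sigma$ would increase $\ell(\tau)$.

Let $\delta>0$. The line $\ell(\sigma)+\delta(\sigma-\tau)$ is not below $C$, so there is $\sigma_2\in(\tau,1]$ with $C(\sigma_2)-\ell(\sigma_2)<\delta(\sigma_2-\sigma_1)$. Put
$$\varphi(\sigma)=\ell(\sigma)+\frac{8\delta}{\sigma_2-\sigma_1}\Bigl(\sigma-\frac{\sigma_1+\sigma_2}2\Bigr)^2 .$$
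Then $C-\varphi$ is negative at $\sigma_1$ and $\sigma_2$, and nonnegative at their midpoint. It therefore has a local maximum at some $\sigma^*\in(\sigma_1,\sigma_2)$, and $\lambda^*=-\varphi'(\sigma^*)$ satisfies $|\lambda^*-\lambda|\le8\delta$. By Lemma 2, $\lambda^*\ge0$ and
$$F_B(\lambda^*)\ge\ell(\sigma^*)+\lambda^*\sigma^*\ge a-8\delta .$$
Letting $\delta\to0$ gives $\lambda\ge0$ and $a\le F_B(\lambda)$, as required.

*Case 2: there is no such line.* Put
$$\lambda_-=\min_{0\le\sigma<\tau}\frac{C(\sigma)-R}{\tau-\sigma},\qquad 
\lambda_+=\max_{\tau<\sigma\le1}\frac{R-C(\sigma)}{\sigma-\tau}.$$
Since $C(\tau)>R$, the extrema are attained at some points $\sigma_1<\tau<\sigma_2$, and $\lambda_->0$. We have $\lambda_-<\lambda_+$, because otherwise the line through $(\tau,R)$ with slope $-\lambda_-$ would lie below $C$. By construction, the tent with these slopes and apex $(\tau,R)$ lies below $C$.

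For $\lambda\in[\lambda_-,\lambda_+]$, the function $C(\sigma)-R-\lambda(\tau-\sigma)$ is nonpositive at $\sigma_1$ and $\sigma_2$, and positive at $\tau$. So it has a positive local maximum at an interior point $\sigma^*$. Lemma 2 gives
$$R+\lambda\tau<C(\sigma^*)+\lambda\sigma^*\le F_B(\lambda).$$
Hence the tent is admissible. ∎

## 4. A matching lower bound

Let $G_B^*$ and $\Phi_B^*$ be defined as in Definition 5, with $\mathcal W^*$ in place of $\mathcal W$. Then $\Phi_B^*\le\Phi_B$, with equality for regular families.

We first study an auxiliary game that accounts for the information collected about one message. A position is a triple $(B,n',t')$, consisting of the members still possible, the remaining symbols and the remaining errors. The play is over if $n'=0$, or if $B\cap\mathcal W^*\ne\emptyset$ and $t'\ge n'$. Otherwise the sender names some $\lambda\ge0$, and the adversary makes one of two steps.

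1. *Plain step.* He chooses $d\in\{0,1\}$ with $d\le t'$. The sender gains $F_B(\lambda)-\lambda d$, and the new position is $(B,n'-1,t'-d)$.
2. *Revealing step,* allowed if $t'\ge1$. He chooses a nonempty $B'\subsetneq B$. The sender gains $0$, and the new position is $(B',n'-1,t'-1)$.

Let $V_B(n,t)$ be the supremum of all $\theta$ such that, from $(B,n,t)$, the sender can force the accumulated gain to be at least $\theta$ at some moment up to and including the end of the play. A strategy for a larger $t$ can be used for a smaller one, so $V_B(n,t)$ is nonincreasing in $t$. It is constant for $t\ge n$.

**Lemma 3.** If $t_n/n\to\tau\in[0,1]$, then $\liminf_n V_B(n,t_n)/n\ge\Phi_B^*(\tau)$.

**Proof:** We use induction on $|B|$. Let $T\le G_B^*$ be a $B$-admissible tent with apex $(\tau,R)$. For a position put $Z=\tau n'-t'$ and
$$\widehat T(n',t')=n'R+\min_{\lambda_-\le\lambda\le\lambda_+}\lambda Z .$$
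This function is Lipschitz and nonincreasing in $t'$, and it equals $n'T(t'/n')$ for $n'>0$. For every nonempty $B'\subsetneq B$ we have
$$V_{B'}(n',t')\ge\widehat T(n',t')-o(n)\qquad\text{uniformly for }0\le n'\le n,\ t'\ge0. \tag{5}$$
Indeed, we may assume $t'\le n'$. Round $t'/n'$ up to a fine finite grid, apply the induction hypothesis at the grid points, and use that $T$ is Lipschitz and lies below $\Phi^*_{B'}$.

Define
$$\psi(Z)=\min_{\lambda_-\le\lambda\le\lambda_+}\bigl(\lambda Z+\lambda^2\sqrt n\bigr).$$
The minimizer $\lambda(Z)$ is the point of $[\lambda_-,\lambda_+]$ closest to $-Z/(2\sqrt n)$. It equals $\psi'(Z)$ and has Lipschitz constant $1/(2\sqrt n)$. Until the first revealing step, the sender names $\lambda=\lambda(Z)$.

In a plain step, $Z$ changes by $d-\tau$. By admissibility the gain is at least $R-\lambda(d-\tau)$, while $\psi$ changes by at least $\lambda(d-\tau)-1/(4\sqrt n)$. Hence the accumulated gain plus $n'R+\psi(Z)$ decreases by at most $1/(4\sqrt n)$. Also, $n'R+\psi(Z)$ differs from $\widehat T(n',t')$ by at most $\lambda_+^2\sqrt n$, and a revealing step changes $\widehat T$ by $O(1)$. Therefore, up to and including the first revealing step,
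$$\text{accumulated gain}\ \ge\ nR-\widehat T(n',t')-o(n). \tag{6}$$

If a revealing step occurs, the sender continues with a strategy from (5) and reaches $nR-o(n)$. Otherwise the play ends in one of two ways. If $n'=0$, then $\widehat T\le0$. If $B$ meets $\mathcal W^*$ and $t'\ge n'$, then $\widehat T\le n'T(1)\le0$, because $G_B^*(1)=0$. In both cases (6) gives a gain of at least $nR-o(n)$. ∎

**Theorem 3.** For every compound channel with asymmetric members and every $\tau\in[0,1]$,
$$\liminf_{n\to\infty}\frac1n\log M_{\mathcal K}(n,\lfloor\tau n\rfloor)\ge\Phi^*_{\mathcal K}(\tau).$$

**Proof:** We may assume that the right-hand side is positive. In particular, $\tau<1$ if $\mathcal W^*\neq\emptyset$. Choose $R,\varepsilon>0$ with $R+\varepsilon<\Phi^*_{\mathcal K}(\tau)$, and put
$$L=\lceil2/\varepsilon\rceil,\qquad c_1=L^2K^2,\qquad c=c_1+LK+1,\qquad t=\lfloor\tau n\rfloor .$$
By Lemma 3, for large $n$ the sender has a strategy that reaches the gain $\theta=(R+\varepsilon)n$ from $(\mathcal K,n-c,t)$. We construct an algorithm with $\lfloor q^{Rn}\rfloor$ messages. Its first phase has $n-c_1$ symbols and its second phase has $c_1$ symbols.

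The outputs received so far determine, for every message, the inputs it would have sent. They therefore determine its number of errors and its set $B$ of possible members. A message is *discarded* once this set is empty or it has more than $t$ errors. Inputs not specified below are $0$.

*Forming a list.* Every message plays its own copy of the game. When its position has the set $B$ and the strategy names $\lambda$, its input is drawn from $P_{B,\lambda}$, using an independent uniform random seed for each message and each time. If the message is not discarded, the output corresponds to a plain step when $B$ is unchanged. Otherwise it corresponds to a revealing step, since only an error can exclude a member.

As soon as its gain reaches $\theta$, the message becomes *listed* and leaves the game. By the choice of the strategy, every message is listed or discarded by the end of its play.

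Fix an output sequence. Whether a message ever becomes listed depends only on its own seeds. For one message, let $Y_i=q^{g_i}n^{-r_i}$, where $g_i$ is its gain and $r_i$ its number of revealing steps at time $i$. We freeze $Y_i$ when the message is listed, and set it to $0$ if the message is discarded first. Before either event, (2) gives
$$\mathbb E[Y_{i+1}\mid\text{past}]\le Y_i\Bigl(q^{F_B(\lambda)}\sum_xP_{B,\lambda}(x)w_{B,\lambda}(x,y_{i+1})+\frac1n\Bigr)\le\Bigl(1+\frac1n\Bigr)Y_i .$$
The final expectation is thus at most $3$. Since $r_i\le K$, the message is listed with probability at most $3n^Kq^{-\theta}$.

By independence, the probability that $L$ messages are listed is at most $(3n^Kq^{-\varepsilon n})^L=o(q^{-n})$. We can therefore fix the seeds so that, along every output sequence, fewer than $L$ messages are ever listed.

*Inputs of listed messages in the first phase.* Call a listed, undiscarded message *critical* if its set $B$ meets $\mathcal W^*$. If there are critical messages, the *leader* is the one that was listed first, with ties broken by index. A message that ceases to be critical never becomes critical again. So a leader keeps this role as long as it is critical.

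Let $k$ be the first member of $\mathcal W^*$ in the leader's set. Since $\Gamma_k$ is asymmetric, we can fix a pair $(x,x')\notin\Gamma_k$. The leader sends $x$, and all other listed messages send $x'$. These other messages are received correctly only if the output is $x'$, which removes $k$ from the leader's set. This happens at most $LK$ times in total.

Consider a message that is critical at the end of the first phase. Its set has met $\mathcal W^*$ throughout. In its game, $n'-t'$ was initially positive and decreased by at most one per step, and the play would have ended at $n'=t'$. So $t'\le n'$ held when it was listed. This means that it then had at most $n-c-t$ correctly received symbols. If it is not the final leader, then it has never been the leader, and at the end of the first phase
$$\text{its number of correctly received symbols is at most }n-c-t+LK. \tag{7}$$

*Second phase.* We use one symbol for each ordered pair of distinct listed messages and each separable pair $(j,k)$ of members. The two messages send inputs $x,x'$ with $\Gamma_j(x)\cap\Gamma_k(x')=\emptyset$. This takes at most $c_1$ symbols.

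*Correctness.* Suppose that two messages are consistent with the same output, under members $j$ and $k$ respectively. Both were listed. By the second phase, $j$ and $k$ are not separable, so both lie in $\mathcal W^*$. Hence both messages were critical at the end of the first phase, and one of them was not the leader. By (7), that message has at most $n-c-t+LK+c_1=n-t-1$ correctly received symbols in the whole block. It therefore has more than $t$ errors, a contradiction. ∎

**Proof of Theorem 1:** For regular families, Theorems 2 and 3 match. For the others we show by induction on $|B|$ that $\Phi_B^*=\Phi_B$ near $0$. This is clear if $B\cap\mathcal W^*=\emptyset$, so let $k\in B\cap\mathcal W^*$.

The noiseless channel is separable from every asymmetric channel, so $\Gamma_k$ permits an error. This implies $F_k(\lambda)<1$ for all $\lambda$. Indeed, the value $1$ in (2) would force $P$ to be uniform, and then the error edge would give a sum larger than $1/q$.

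Choose $\tau_1\in(0,1)$ with $G_B=G_B^*$ on $[0,\tau_1]$, and put $\Lambda=2/\tau_1$. Let $T\le G_B$ be an admissible tent with apex $(\tau,R)$, where $\tau\le\tau_1/2$. If $\lambda_+\ge\Lambda$, then $T\le0$ on $[\tau_1,1]$, and hence $T\le G_B^*$.

If $\lambda_+<\Lambda$, then $R\le\rho$ for a constant $\rho<1$. For $B=\{k\}$ we can take $\rho=F_k(\Lambda)$. Otherwise (4) gives
$$R\le\Phi_k(\sigma)+\Lambda\sigma\le\max\{F_k(2\Lambda)+\Lambda\sigma,\ 1-\Lambda\sigma\},$$
and we fix a sufficiently small $\sigma>0$.

Finally, $\Phi_B(\tau)\ge C_B(\tau)>\rho$ for small $\tau$, by Theorem 2 and Lemma 1. For such $\tau$, only tents with $\lambda_+\ge\Lambda$ matter in (3). Thus $\Phi_B^*(\tau)=\Phi_B(\tau)$. ∎

**Remark 1.** Regularity cannot be omitted for all $\tau$. Identify a four-letter alphabet with $\{0,1\}^2$, and let $\Gamma_i$ preserve the $i$th bit and change the other arbitrarily. The two members are not separable, so the zero-error capacity of the pair is $0$. However, the constant tent shows that $\Phi_{\{1,2\}}(1)\ge1/2$.

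## 5. The cost of not knowing the channel

**Corollary 1.** Let $\mathbf\Gamma$ be regular, and suppose that $F_B$ is concave whenever $|B|\ge2$. Then
$$C_q^f(\mathbf\Gamma,\tau)=\min_{k\in\mathcal K}C_q^f(\Gamma_k,\tau)\qquad\text{for all }0\le\tau\le1 .$$
In particular, this holds for every unidirectional channel.

**Proof:** We show $\Phi_B=\min_{k\in B}\Phi_k$ by induction. For $|B|\ge2$ the induction hypothesis gives $G_B=\min_{k\in B}\Phi_k$. Let $R<G_B(\tau)$. By (4), for each $k\in B$ there is a line $\ell_k(\sigma)=R+\lambda_k(\tau-\sigma)$ below $\Phi_k$ with
$$R+\lambda_k\tau\le F_k(\lambda_k)\le F_B(\lambda_k).$$
The tent $\min_k\ell_k$ lies below $G_B$, and it is admissible by concavity. Hence $\Phi_B=G_B$.

A unidirectional channel is regular, and the intersection of its members is noiseless. Thus $F_{\{1,2\}}\equiv1$, which is concave. ∎

To evaluate (2) we use the following observation. Suppose that nonnegative vectors $v,v'$ satisfy $\sum_xv_xw_{B,\lambda}(x,y)=1$ for all $y$ and $\sum_yw_{B,\lambda}(x,y)v'_y=1$ for all $x$. Then
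$$q^{F_B(\lambda)}=\sum_xv_x=\sum_yv'_y. \tag{8}$$
Indeed, both sums equal $\sum_{x,y}v_xw_{B,\lambda}(x,y)v'_y$. Taking $P$ proportional to $v$ gives one inequality, and averaging over $y$ with the weights $v'$ gives the other. Below we write $z=q^{-\lambda}$.

**Remark 2.** The generalized Z-channel has the error edges $(x,x-1)$. Here (8) applies with $v_{q-j}=v'_{j-1}=(1-(-z)^j)/(1+z)$ for $1\le j\le q$. The channel is weak only for $q=2$, and then $F_k(\lambda)\le\lambda$ because $z(2-z)\le1$. So for the unidirectional channel $\Gamma_U^q$ of [7], Corollary 1 reads
$$C_q^f(\Gamma_U^q,\tau)=\sup_{0<z\le1}\ \log\Bigl(z^\tau\sum_{j=1}^q\frac{1-(-z)^j}{1+z}\Bigr).$$
For $q=2$ this equals $(1+\tau)\log\frac2{1+\tau}+\tau\log\tau$, the rate achieved for the Z-channel in [8].

When the members share some errors, the minimum formula can fail.

**Corollary 2.** There are pairs $\mathbf\Gamma=(\Gamma_1,\Gamma_2)$ with positive zero-error capacity, over alphabets of size $q\to\infty$, such that
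$$C_q^f(\Gamma_1,\tfrac12)\to\tfrac34,\qquad C_q^f(\Gamma_2,\tfrac12)\to\tfrac34,\qquad C_q^f(\mathbf\Gamma,\tfrac12)\to\tfrac23 .$$

**Proof:** Let the alphabet be the disjoint union of a set $A$ of size $r^3$ and a set $D$ of size $r^4$. Divide $D$ into $r^2$ classes of size $r^2$.

- In $\Gamma_1$, symbols of $A$ are never changed, and a symbol of $D$ may become any symbol of $D$.
- In $\Gamma_2$, a symbol of $A$ may become any symbol of $A$, and a symbol of $D$ may become any symbol of its class.

The receiver can always distinguish $A$ from $D$. So the zero-error capacity is positive, and Theorem 1 applies.

Both channels and their intersection are disjoint unions of complete graphs. By (8), a component with $s$ symbols contributes $s/(1+(s-1)z)$ to $q^{F_B(\lambda)}$, which is within a factor $2$ of $\min\{s,q^\lambda\}$. Hence, as $r\to\infty$, uniformly in $\lambda$,
$$F_1\to\max\{\tfrac34,\min\{1,\lambda\}\},\qquad F_2\to\min\{1,\tfrac12+\lambda\},\qquad F_{\{1,2\}}\to\max\{\tfrac34,\min\{1,\tfrac12+\lambda\}\}.$$
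Changing $F_B$ and $G_B$ by at most $\delta$ changes (3) by at most $\delta$, since tents can be shifted vertically. We may therefore compute with the limits. By (4),
$$\Phi_1(\sigma)=\max\{\tfrac34,1-\sigma\},\qquad\Phi_2(\sigma)=1-\tfrac\sigma2 .$$
Both equal $3/4$ at $\sigma=1/2$.

The line $5/6-\sigma/3$ lies below both functions on $[0,1]$, and it is admissible because $F_{\{1,2\}}(1/3)=5/6$. Its value at $1/2$ is $2/3$.

Conversely, a tent with apex $(1/2,R)$ below both functions satisfies $R+\lambda_-/4\le3/4$ and $R-\lambda_+/2\le1/2$, as we see at $\sigma=1/4$ and $\sigma=1$. If $R>2/3$, this forces $\lambda_-<1/3<\lambda_+$. Admissibility at $\lambda=1/3$ then gives $R\le2/3$, a contradiction. ∎

**Remark 3.** In this example the adversary begins with errors common to both channels. If the sender mainly uses $A$, the adversary saves his budget and later selects $\Gamma_2$. If the sender mainly uses $D$, he spends part of it and later selects $\Gamma_1$. In the limit, the capacity $2/3$ lies strictly between the two natural candidates
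$$\sup_\lambda\min_k\bigl(F_k(\lambda)-\lambda/2\bigr)=\tfrac58\qquad\text{and}\qquad\min_k\sup_\lambda\bigl(F_k(\lambda)-\lambda/2\bigr)=\tfrac34 .$$

## 6. Channels with finitely many hidden states

**Definition 6.** A *finite-state channel* $\Delta$ consists of a finite set $\mathcal S$ and a set of transitions $(s,x,y,s')\in\mathcal S\times\mathcal Q\times\mathcal Q\times\mathcal S$. For all $s$ and $x$, it must contain a transition with $y=x$. The adversary chooses the initial state and the transitions, with $y\ne x$ at most $t$ times. Neither the sender nor the receiver observes the states. We define $M(n,t)$ and $C_q^f(\Delta,\tau)$ as before.

A compound channel is the case in which the state never changes. In general the set of possible states can grow as well as shrink, so the recursion of Definition 5 is not available.

**Theorem 4.** Let $\Delta$ be a finite-state channel with positive zero-error capacity. Then $\frac1n\log M(n,\lfloor\tau n\rfloor)$ converges for every $\tau\in[0,1]$. There is an algorithm which, given such a channel and rational numbers $\tau\in[0,1]$ and $\varepsilon>0$, computes $C_q^f(\Delta,\tau)$ with error at most $\varepsilon$.

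The proof reduces the coding problem to a finite game with two accumulated quantities, information and errors. We first show that the values of all such games converge at a computable speed.

Consider a game with $p$ positions. In each round the maximizer makes one of finitely many moves, and the minimizer, who sees it, makes one of finitely many replies. A move and a reply always exist. Together they determine the next position and a weight $w\in[0,1]^2$. Let $\phi:\mathbb R^2\to\mathbb R$ be $1$-Lipschitz. Let $v_m$ be the value of $m$ rounds from a fixed position, where the payoff is $\phi$ of the average weight.

**Lemma 4.** For rational $\varepsilon\in(0,1]$ there is a number $m_0$, computable from $p$ and $\varepsilon$, such that $|v_m-v_{m'}|\le\varepsilon$ for all $m,m'\ge m_0$.

**Proof:** Put
$$\eta=\frac\varepsilon4,\qquad A=\frac9\varepsilon,\qquad\gamma=\frac\eta{16},\qquad h_i=\frac{\eta}{32A}\Bigl(\frac\gamma4\Bigr)^i,\qquad m_0=\frac{28Ap/\eta+2}{h_{2p}} .$$
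Suppose that $m,m'\ge m_0$ and $v_m-v_{m'}>\varepsilon$.

In the $m$-round game, let a round with weight $w$ move a point $z=(z_0,z_1,z_2)$ by $(1,w)/m$. We allow all points with $z_0\in\{0,1/m,\dots,1\}$ and $0\le z_1,z_2\le z_0$. Let $u(s,z)$ be the value from position $s$ and point $z$, where play ends at $z_0=1$ with payoff $\phi(z_1,z_2)$. An additional final round changes the payoff by at most $\sqrt2/m$. Hence, in the Euclidean norm,
$$|u(s,z)-u(s,\tilde z)|\le2|z-\tilde z|,\qquad|u(s,z)-\phi(z_1,z_2)|\le2(1-z_0). \tag{9}$$
Define $u'$ in the same way for $m'$ rounds. Let $(\hat s,\hat z,\hat z')$ maximize
$$\Psi(s,z,z')=u(s,z)-u'(s,z')-A|z-z'|^2+\eta z_0 .$$
The maximum exceeds $\varepsilon$. With $r=|\hat z-\hat z'|$ and $\mu=\min\{1-\hat z_0,1-\hat z_0'\}$, (9) gives
$$\varepsilon<4\mu+3r-Ar^2+\eta\le4\mu+\varepsilon/2 .$$
So the remaining time in both games exceeds $\varepsilon/8>h_0$.

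Write $a=u(\hat s,\hat z)$ and $b=u'(\hat s,\hat z')$. The intervals $(\gamma h_i,4h_i]$, $0\le i\le2p$, are disjoint. Thus for some $h=h_i$, none of the $2p$ numbers $a-u(s,\hat z)$ and $u'(s,\hat z')-b$ lies in $(\gamma h,4h]$. Put
$$U=\{s:u(s,\hat z)\ge a-\gamma h\},\qquad U'=\{s:u'(s,\hat z')\le b+\gamma h\}.$$
Let $J=\lfloor hm\rfloor$ and $J'=\lfloor hm'\rfloor$. Both exceed $28Ap/\eta$. Put $\xi=2A(\hat z-\hat z')$, and call $\xi\cdot(1,w)$ the *score* of a round. Scores have absolute value at most $6A$.

Let the maximizer play optimally for $J$ rounds from $(\hat s,\hat z)$. He keeps $u\ge a$, and the point moves by at most $2h$. By (9) and the choice of $h$, all positions lie in $U$. Let $\zeta$ be the total displacement. If the last position $s$ also lies in $U'$, then $\Psi(s,\hat z+\zeta,\hat z')\le\Psi(\hat s,\hat z,\hat z')$ gives
$$\xi\cdot\zeta\ge\frac{\eta J}m-\gamma h-A|\zeta|^2\ge\frac{3\eta}4\cdot\frac Jm .$$
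Here we used $h\le2J/m$ and $|\zeta|^2\le4hJ/m$. We have shown:

(a) The maximizer can stay in $U$ for $J$ rounds so that, if the play ends in $U'$, the mean score is at least $3\eta/4$.

In the same way, optimal play of the minimizer from $(\hat s,\hat z')$ stays in $U'$ for $J'$ rounds. If it ends in $U$ with displacement $\zeta'$, maximality of $\Psi$ gives $\xi\cdot\zeta'\le\gamma h+A|\zeta'|^2\le\eta J'/(4m')$. Thus:

(b) The minimizer can stay in $U'$ for $J'$ rounds so that, if the play ends in $U$, the mean score is at most $\eta/4$.

Now play from $\hat s$ until the position leaves $U\cap U'$ or is repeated. Declare the maximizer the winner if the exit position lies in $U$, or if the cycle just closed has mean score at least $\eta/2$. Otherwise the minimizer wins. This game is finite, so one player has a winning strategy. He can use it in longer plays by deleting each cycle from the history as soon as it is closed.

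If the winner is the maximizer, let him play in this way against (b). An exit would lead to $U\setminus U'$, which (b) prevents. The $J'$ rounds therefore consist of cycles of mean score at least $\eta/2$ and fewer than $p$ other rounds. Their mean score is at least $\eta/2-7Ap/J'>\eta/4$, contradicting (b).

If the winner is the minimizer, let him play against (a). An exit would leave $U$, which (a) prevents. The mean score is then at most $\eta/2+7Ap/J<3\eta/4$, contradicting (a). ∎

By rescaling, Lemma 4 applies to nonnegative weights and Lipschitz payoffs with any known bounds.

**Proof of Theorem 4:** Since $M(n,0)=q^n$, we may assume $\tau>0$. By exhaustive search we find $n_0$ with $M(n_0,n_0)\ge2$. The initial state is arbitrary, so at any time one bit can be sent with certainty in $n_0$ symbols.

*The block game.* Fix $N$. Let $\mathcal U$ be the set of rules that choose $N$ successive inputs, each as a function of the previous outputs in the block, and let $D=|\mathcal U|$. The positions are the $p=2^{|\mathcal S|}-1$ nonempty sets of states, and the initial position is $\mathcal S$.

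A position $B$, a rule $u\in\mathcal U$ and an output $y\in\mathcal Q^N$ determine a set $B[u,y]$ of possible final states and a number $e(u,y)$ of errors. The sender chooses a distribution $P$ on $\mathcal U$ whose values are multiples of $1/D$. The adversary chooses a triple $(y,B',e)$ with $B'\ne\emptyset$ and
$$\pi=P\{u:B[u,y]=B',\ e(u,y)=e\}>0 .$$
The round has gain $-\log\pi\in[0,\log D]$ and cost $e$, and the new position is $B'$.

Let $V(m,t)$ be the total gain that the sender can guarantee in $m$ rounds if the total cost is at most $t$. Every rule has an error-free output, and there are at most $q^Np$ triples with $e=0$. So the adversary always has a reply of cost $0$ and gain at most $g=N+\log p$. Consequently,
$$V(m,t)\le V(m+1,t)\le V(m,t)+g. \tag{10}$$

*From codes to the game.* We claim that
$$\log M(mN,t)\le V(m,t)+m\log2. \tag{11}$$
Given a successful algorithm, we maintain a nonempty set $\mathcal A$ of messages with the same set of possible states and the same number of errors. Initially it contains all messages.

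Let $M_u$ of them use the rule $u$ in the next block. Since $\sum_u\lfloor2DM_u/|\mathcal A|\rfloor\ge D$, there is a legal move $P$ with $P(u)\le2M_u/|\mathcal A|$ for all $u$. Let the adversary reply optimally to $P$, and keep the messages that match his triple. At least $\pi|\mathcal A|/2$ remain. After $m$ rounds all remaining messages are consistent with one output, so there is only one. This proves (11).

*From the game to codes.* We claim that
$$M(n,t)\ge\lfloor q^{V(m,t)}\rfloor\qquad\text{if }\ n\ge mN+n_0\bigl\lceil\log_2\bigl((p(N+1))^m(1+mD)\bigr)\bigr\rceil. \tag{12}$$
Start with $\lfloor q^{V(m,t)}\rfloor$ messages. Before each block, group the messages that are still possible by their history of triples. The sender knows his own history through the feedback. Split each group into $D$ nearly equal parts and assign $DP(u)$ parts to the rule $u$, where $P$ is the optimal move for that history.

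A group of size $M'$ then has successors of size at most $\pi M'+D$. After $m$ rounds, every group with total cost at most $t$ has at most $1+mD$ messages. A given output is compatible with at most $(p(N+1))^m$ groups. The sender transmits the index of his message in their union bit by bit. This proves (12).

*Convergence in the game.* Put $\beta=\tau N$ and let $\delta>0$. Let $v_m$ be the value of the block game without a cost constraint, with payoff
$$\text{mean gain}+\frac g\delta\max\{\text{mean cost}-\beta,\,0\}.$$
The adversary may restrict himself to cost $\beta m$. If he exceeds $(\beta+\delta)m$, the payoff is at least $g$. Since $V(m,\cdot)\le mg$, it follows that
$$V(m,(\beta+\delta)m)\le mv_m\le V(m,\beta m).$$
With $m_1=\lfloor m\beta/(\beta+\delta)\rfloor$, this and (10) give
$$v_m\le\frac{V(m,\beta m)}m\le v_{m_1}+g\Bigl(\frac\delta\beta+\frac1m\Bigr).$$
Choose $\delta$ small and apply Lemma 4. We find that $V(m,\beta m)/(mN)$ converges to a number $c_N$. For rational $\tau$ the speed of convergence is computable. Each term is the value of a finite game whose gains are logarithms of rational numbers, so $c_N$ can be computed to any accuracy.

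*Conclusion of the proof.* Put $\kappa_N=n_0\log_2(p(N+1))/N$. The largest $m$ allowed in (12) satisfies $mN/n\to1/(1+\kappa_N)$. Apply (11) with $m=\lceil n/N\rceil$, and compare the different numbers of rounds by (10). It follows that all limit points of $\frac1n\log M(n,\lfloor\tau n\rfloor)$ lie in
$$\Bigl[c_N-\kappa_N\frac gN,\ \ c_N+\frac{\log2}N\Bigr].$$
The length of this interval is explicit and tends to $0$ as $N\to\infty$. Both assertions follow. ∎

## 7. Conclusion

We have determined the capacity error function of all regular compound channels with asymmetric members, and of the remaining ones for small error fractions. For unidirectional errors, not knowing the direction costs no rate, because the first error reveals it. If the members have errors in common, the adversary can postpone his choice until the remaining budget favours one of them. Formula (3) gives the resulting loss exactly. For finite-state channels with positive zero-error capacity, the capacity error function is computable to any accuracy.

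Our results do not cover nonregular families at large error fractions, or general finite-state channels with zero-error capacity zero. We also make no claim of efficiency for the codes of Section 4 or the algorithm of Section 6.
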